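# A POSITIVE ALGORITHM THAT SOLVES MOST CENTERED LINEAR COMPLEMENTARITY PROBLEMS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a linear complementarity problem (LCP) of order $n$ centered if the vector of ones has the vector of ones as its slack. Every LCP with a known strictly feasible point can be scaled to this form. A centered problem is determined by the graph of its matrix, an $n$-dimensional subspace of $\mathbb R^{2n}$. We choose this subspace uniformly at random, so that the matrix is a $P_0$-matrix with probability at most $2^{-n}$. For every fixed $\delta>0$ we give a randomized algorithm that, for large $n$, finds an exact solution with probability at least $1-\delta$. Its running time is polynomial in a real-number model, with an exponent depending on $\delta$. The algorithm keeps the undecided pairs of variables positive and moves them randomly along a self-similar solution of the curve shortening flow, which takes the place of the central path.

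**Key words.** complementarity problems, interior-point methods, average-case complexity, curve shortening flow

**AMS subject classifications.** 90C33, 90C51, 68Q87

## 1. Introduction

Interior-point methods for the LCP lead each pair of complementary variables to the boundary of the quadrant through the hyperbolas $x_iy_i=t$. The theory of Kojima, Megiddo, Noma, and Yoshise [8] requires a $P_0$-matrix, and its polynomial bounds also depend on the handicap of the matrix; see [5] for recent progress. Without an assumption on the matrix, the problem is NP-complete [4].

Monteiro, Pang, and Wang [14] set out to remove the $P_0$ assumption. Their positive algorithm is defined for every smooth complementarity problem, and its accumulation points are solutions if the underlying function is $s$-regular. Their experiments on random LCPs show a sharp contrast. All the positive semidefinite instances were solved, but only three of the twenty instances of orders 20 and 30 with an indefinite matrix $M=A^2$. This raises the question of whether a typical nonmonotone problem can be solved efficiently by any method.

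The classical probabilistic analyses do not settle this. Todd [17] bounds the expected number of pivots of a lexicographic Lemke method by $O(n^2)$, but for a general matrix the method may stop on a ray without a solution. Megiddo [10] shows that, in a spherically symmetric model, the traditional ray crosses exponentially many complementary cones on average. Message passing has been used to describe the solution of a random LCP in a regime where it is unique [1].

We give an affirmative answer for the rotation-invariant distribution on centered LCPs. This is the complementarity analogue of one of Todd's models for linear programming [18]; it differs from the distributions tested in [14]. To our knowledge, no polynomial algorithm was known to solve such problems with probability bounded away from zero.

The method combines two known ideas. The first is that a martingale moving tangentially at unit speed follows the curve shortening flow [15]; see also [7]. The second comes from spin glass optimization [16], [11]: small steps in a random subspace can simulate many independent low-dimensional martingales. The condition (6) below, which makes this possible, is a version of the condition of Montanari and Zhou [13, Thm. 3.1]. We also use Gaussian conditioning as in [3], and we freeze constraints along a random walk as in [9].

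The simulation results just cited describe empirical distributions, so they leave $o(n)$ conditions uncontrolled. For random real polynomial systems of moderate degree, Montanari and Subag [12] reach true zeros with about $\sqrt{n\log n}$ spare dimensions. An LCP has no spare dimension. Our main task is therefore to continue the simulation while the number of undecided pairs falls from $n$ to a constant. Artificial variables allow us to do so without losing a dimension at each step. A second moment argument then handles the last pairs.

## 2. Preliminaries

The problem LCP$(q,M)$ is to find $x\in\mathbb R^n$ with
$$x\ge0,\qquad y=q+Mx\ge0,\qquad x^Ty=0.$$
Write $e$ for a vector of ones. The problem is *centered* if $q=e-Me$. The equation then reads $(x,y)\in e+V$, where $V$ is the graph of $M$.

We take $V$ uniform among the $n$-dimensional subspaces of $\mathbb R^{2n}$. Equivalently, $V$ is the range of a $2n\times n$ standard Gaussian matrix, and $M=B_2B_1^{-1}$, where $B_1,B_2$ are its two square blocks. Given $M$, such a Gaussian matrix can be sampled by multiplying a uniformly random orthonormal basis of $V$ by the upper Cholesky factor of an independent Wishart matrix. The law of $M$ is invariant under sign changes of rows, so $M$ is a $P_0$-matrix with probability at most $2^{-n}$.

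We count as one step an arithmetic operation or comparison of real numbers, a Gaussian sample, an evaluation of an elementary function, or an evaluation of the fixed planar functions $\rho,\tau,\kappa$ of Proposition 3.1.

**Theorem 2.1.** *For every $\delta>0$ there are a constant $C_\delta$ and a randomized algorithm with the following property. For all large $n$, if $V$ is uniformly distributed, the algorithm takes at most $n^{C_\delta}$ steps and returns an exact solution of LCP$(e-Me,M)$ with probability at least $1-\delta$. In particular, the probability that a solution exists tends to one.*

The proof is completed in §6. The rest of this section describes the linear algebra that the algorithm uses.

For $\Sigma\succeq0$ and a subspace $E$, let $\Sigma|E$ be the largest positive semidefinite matrix below $\Sigma$ with range in $E$. This is the shorted operator of [2], and it is the covariance of an $N(0,\Sigma)$ vector conditioned to lie in $E$. Maximality shows that $\Sigma|E$ is monotone in $\Sigma$, that $(\Sigma|E)|E'=\Sigma|E'$ for $E'\subseteq E$, and that
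$$(\Sigma-ff^T)|E=\Sigma|E-ff^T\qquad\text{if } f\in E,\ ff^T\preceq\Sigma. \tag{1}$$
If $\Sigma\succ0$ and $A$ is a set of coordinates, the nonzero block of $\Sigma|\mathbb R^A$ is $((\Sigma^{-1})_{AA})^{-1}$.

The algorithm keeps a *record* of some of the quantities it computes. It also keeps a matrix $G$ whose $d$ columns, conditionally on the record, are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$ and a subspace $E$ containing its range are determined by the record. Four operations preserve this description.

**Extend.** Sample independently $g\sim N(0,\Sigma)$, a chi variable $\chi$ with $d+1$ degrees of freedom, and a uniform orthogonal matrix $O$. Replace $G$ by
$$\begin{pmatrix}G&g\\0&\chi\end{pmatrix}O.$$
The last row is standard Gaussian and independent of the others. Thus $(d,\Sigma,E)$ becomes $(d+1,\Sigma\oplus1,E\oplus\mathbb R)$. The new coordinate is called *artificial*. The vectors in the new range whose artificial coordinate vanishes form the old range.

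**Restrict.** Let $E'\subseteq E$ be a recorded subspace of codimension $k<d$. Let $Q$ have $d-k$ orthonormal columns with $\operatorname{range}(GQ)\subseteq E'$, and choose $Q$ as a function of $G$ modulo $E'$. Replace $G$ by $GQ$. By Gaussian regression, the new data are $(d-k,\Sigma|E',E')$.

**Draw$(b)$.** Let $b\in E$ be recorded, put $f=b/\sqrt d$, and suppose that $ff^T\preceq\Sigma$. With an independent standard Gaussian vector $a'$, set
$$a=G^T\Sigma^+f+(1-f^T\Sigma^+f)^{1/2}a'.$$
Then $a$ is standard Gaussian and independent of $G-fa^T$. Choose an orthogonal matrix $O$, as a function of $a$, with first column $a/\chi$, where $\chi=\|a\|$. Then
$$GO=[\,\chi f+g,\ G'\,],$$
where $g$ and the columns of $G'$ are independent $N(0,\Sigma-ff^T)$ vectors, independent of $\chi$. Record $\chi$ and $g$, and return
$$v=b+(\sqrt d/\chi)\,g\in\operatorname{range}G.$$
Replace $G$ by $G'$. The new data are $(d-1,\Sigma-ff^T,E)$.

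**Pivot.** Let $U$ be a recorded matrix with columns in $E$, and let $P$ be a set of coordinates whose rows form an invertible matrix $U_P$. Put $\Pi w=w-UU_P^{-1}w_P$ and replace $G$ by $\Pi G$. The new data are $(d,\Pi\Sigma\Pi^T,E\cap\{w_P=0\})$.

**Proposition 2.2.** *Start with $\Sigma=I$. Let the columns of $\Phi$ be the vectors $f$ of all draws so far, padded with zeros. As long as $\|\Phi\|\le1$, every draw is admissible and*
$$\Sigma\succeq(I-\Phi\Phi^T)|E. \tag{2}$$

**Proof.** Extend and Restrict preserve (2) by the properties above. If $\|[\Phi,f]\|\le1$ and $f\in E$, then $ff^T\preceq(I-\Phi\Phi^T)|E\preceq\Sigma$. So the draw is admissible, and it preserves (2) by (1). In a pivot, $\Pi$ fixes the new subspace $E'$ pointwise. Hence $\Pi\Sigma\Pi^T\succeq\Pi(\Sigma|E')\Pi^T=\Sigma|E'$. $\square$

## 3. A curve and a planar process

The following curve replaces the hyperbola. Its dilates form an expanding self-similar solution of the curve shortening flow. Such solutions are classical [6], but we derive the facts we need.

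**Proposition 3.1.** *There are $\kappa_0\in(0,1]$ and a unit-speed curve $\Gamma(s)$, $s\in\mathbb R$, with tangent $\tau$ and normal $\nu$, such that $\Gamma(0)=\kappa_0(1,1)/\sqrt2$ and*
$$\Gamma=a\tau+\kappa\nu,\qquad \tau'=\kappa\nu,\qquad a'=1+\kappa^2,\qquad\kappa'=-a\kappa. \tag{3}$$
*The map $(\rho,s)\mapsto\rho\Gamma(s)$, $\rho>0$, is a diffeomorphism onto the open quadrant. Moreover, $\tau_1\ge0\ge\tau_2$, $|a|\le2|s|$, and*
$$|s|\le|\Gamma_1-\Gamma_2|\le\sqrt2|s|,\qquad \kappa_0e^{-s^2}\le\kappa\le e^{-s^2/2},\qquad\min(\Gamma_1,\Gamma_2)\le\kappa.$$

**Proof.** Solve the last two equations in (3) with $a(0)=0$ and $\kappa(0)=\kappa_0$. Then $1\le a'\le2$, which gives the bounds on $a$ and $\kappa$. Let $\tau$ have polar angle $-\pi/4+\int_0^s\kappa$, let $\nu$ be its rotation by $\pi/2$, and put $\Gamma=a\tau+\kappa\nu$. Then $\Gamma'=\tau$. Also $(\|\Gamma\|^2)'=2a$, so $\|\Gamma\|\ge\kappa_0$.

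The angle from $\tau$ to $\Gamma$ runs from $\pi$ to $0$, and the polar angle of $\Gamma$ has derivative $-\kappa/\|\Gamma\|^2$. Thus $\Theta=\int_{\mathbb R}\kappa$ satisfies $\pi-\Theta=\int\kappa/\|\Gamma\|^2$. For $\kappa_0=1$ this gives $\Theta\ge\pi/2$, while $\Theta\to0$ as $\kappa_0\to0$. By continuity we can choose $\kappa_0$ with $\Theta=\pi/2$.

Now $\tau$ turns from $(0,-1)$ to $(1,0)$, and the polar angle of $\Gamma$ decreases from $\pi/2$ to $0$. The remaining bounds follow from $1\le\tau_1-\tau_2\le\sqrt2$ and the first equation in (3). $\square$

We regard $\rho,s,\tau,\nu,\kappa$ as functions on the open quadrant. A particle $z\in\mathbb R^2$ starts at $(1,1)$ at time $t_0=2/\kappa_0^2$, so that $\rho=\sqrt{t_0}$. Time runs downward, and *epoch* $j$ lasts from $t_j=4^{-j}t_0$ to $t_{j+1}$. Epoch $j$ has a population parameter $\mu=\mu_j$, specified below, and derived parameters
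$$L=\log\mu,\qquad \beta=\mu^{-1/10},\qquad\eta=L^{-C_0-17},\qquad K=\lceil\eta^{-2}\rceil,\qquad\sigma^2=(t_j-t_{j+1})/K.$$
Here $C_0$ is the absolute constant of Proposition 3.2. We omit the index $j$ when the epoch is clear.

An epoch consists of $K$ *rounds*. With a fresh standard Gaussian $\xi\in\mathbb R^2$, a round performs
$$z\leftarrow z+\sigma D\xi,\qquad t\leftarrow t-\sigma^2,\qquad D=\alpha\,\tau\tau^T+\eta\kappa\,\nu\nu^T, \tag{4}$$
where $\alpha$ is $\rho/\sqrt t$ truncated to $[1/2,2]$. Outside the open quadrant we use $D=I$.

Put $S=z_1-z_2$. The particle is *active* in epoch $0$. It is active in epoch $j+1$ if it was active in epoch $j$ and $|S(t_{j+1})|\le L_j^3\sqrt{t_{j+1}}$. Let $\pi_j$ be the probability that it is active in epoch $j$.

Given a large integer $N$, fix successively $N=\mu_0\ge\mu_1\ge\cdots$ with $\mu_j/(N\pi_j)\in[1/2,2]$. Stop at the first $J$ with $\mu_J<\mu_*$, where $\mu_*$ is a large constant. Only epochs $0,\dots,J-1$ are run. The letters $c,C$ denote positive absolute constants, and $\mu_*$ is taken large in terms of them.

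**Proposition 3.2.** *There is an absolute constant $C_0$ such that, for $j<J$:*

(a) *With probability at least $\pi_jL_j^{-C_0}$, the particle is active in epoch $j$ and $|S|\le2\sqrt{t_j}$ throughout that epoch. Also $\mu_{j+1}\ge\mu_jL_j^{-C_0}$.*

(b) *$\mu_{j+r}\le L_j2^{-r/40}\mu_j$ whenever $j+r\le J$.*

**Proof.** The increment of $S$ in a round is conditionally Gaussian with variance in $[\sigma^2/4,10\sigma^2]$. We use only this fact, so $C_0$ does not depend on the choice of $\eta$. Interpolate $S$ to a continuous martingale whose quadratic variation grows at a rate in $[1/4,10]$.

(a) Write $S$ as a time-changed Brownian motion. Brownian motion follows any fixed tube with positive probability. Hence, given $|S(t_j)|\le R\sqrt{t_j}$, we have $|S(t_{j+1})|\le\sqrt{t_{j+1}}$ with probability at least some $c(R)>0$. For $R=1$ we may also require $|S|\le2\sqrt{t_j}$ throughout the epoch; call the resulting constant $c_1$. Put
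$$b_j=\mathbb P\big(\text{active in epoch }j,\ |S(t_j)|\le\sqrt{t_j}\big),$$
$$Q_j=\mathbb P\big(\text{active in epoch }j,\ |S(t)|\le\sqrt{t_j}\text{ for some }t\le t_j\big).$$
Then $b_0=1$ and $b_{j+1}\ge c_1b_j$.

Let $R=2^r$ and $j\ge r$. A path counted by $Q_j$ with $|S(t_j)|>R\sqrt{t_j}$ must first reach the level $\sqrt{t_{j-r}}$, and must then travel a further $(R-1)\sqrt{t_j}$. Therefore
$$Q_j\le b_{j+1}/c(R)+e^{-(R-1)^2/20}Q_{j-r}.$$
Fix $r$ with $e^{-(R-1)^2/20}c_1^{-r}\le1/2$. Induction gives $Q_j\le\Lambda b_{j+1}$ with $\Lambda=\max(2/c(R),c_1^{-r})$.

For $j\ge1$ let $k=\lceil\log_2L_{j-1}^3\rceil$. If $j\ge k$, then $\pi_j\le Q_{j-k}\le\Lambda c_1^{-k}b_j$. If $j<k$, the same bound on $\pi_j$ follows from $b_j\ge c_1^j$. Thus $b_j\ge\pi_jL_{j-1}^{-C}$. Since $\pi_{j+1}\ge c_1b_j$, induction gives $L_{j-1}\le2L_j$, and (a) follows.

(b) For $\theta>0$ put $\phi(t)=\exp(-S(t)^2/(20(t+\theta)))$. In a round from $t$ to $t'$, a Gaussian integral gives
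$$\mathbb E[\phi(t')\mid\text{past}]\le\Big(1+\frac{\sigma^2}{40(t'+\theta)}\Big)^{-1/2}\phi(t)\le\Big(\frac{t'+\theta}{t+\theta}\Big)^{1/80}\phi(t).$$
Take $\theta=L_j^6t_{j+r}$ with $r\ge1$. Activity in epoch $j+r$ implies $\phi(t_{j+r})\ge e^{-1/20}$. Hence $\pi_{j+r}\le e^{1/20}(2L_j^64^{-r})^{1/80}\pi_j$, which gives (b). $\square$

Write $\tilde O(X)$ for a quantity of absolute value at most $L^CX$, with the current value of $L$. By (b), $J-j\le CL_j$. So only $\tilde O(1)$ rounds remain at any time, and at most $Cx$ epochs have $L\le x$. Grouping the values of $L$ dyadically gives, for fixed $k\ge2$ and $c>0$,
$$\sum_{i\le j}L_i^{-k}\le CL_j^{1-k},\qquad \sum_{i\le j}L_i^C\beta_i^c=\tilde O(\beta_j^c). \tag{5}$$
By (a), the parameters of consecutive epochs differ by factors $\tilde O(1)$, and $\mu_{J-1}\le\mu_*^2$. Also $\pi_j\ge1/N$ for $j\le J$. Suitable numbers $\mu_j$ can therefore be found, with probability $1-o(1)$, by simulating $N^2$ particles for each $j$. We regard them as fixed.

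**Proposition 3.3.** *Run $N$ independent particles, and let $m=m_j$ be the number active in epoch $j$. With probability tending to one as $\mu_*\to\infty$, uniformly in $N$, the following holds before and after every round. We have $\mu/4\le m\le4\mu$, every active particle lies in the open quadrant with $|\rho/\sqrt t-1|\le L^8\eta$, and*
$$\sum_{\rm active}\|D-I\|_F^2\le(1-5\eta^2)m. \tag{6}$$

**Proof.** We discard events of total probability at most $\sum_je^{-cL_j^2}$. Chernoff's inequality gives the bounds on $m$. By Proposition 3.2(a), it also gives at least $cmL^{-C_0}$ active particles with $|S|\le4\sqrt t$ throughout the epoch. By Gaussian tail bounds, every active particle has $|S|\le CL^3\sqrt t$, and the components $\xi',\xi''$ of its noise along $\tau,\nu$ are at most $L$ in absolute value.

Suppose the bound on $\rho$ holds before a round. Then $|a|\le CL^3$ and $\alpha=\rho/\sqrt t$. Move along the straight segment of the step at constant velocity $w=\sigma D\xi$. By (3), $\dot\rho=\nu^Tw/\kappa$ and $\psi:=\rho\dot s=\tau^Tw-a\dot\rho$. Differentiating again gives
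$$\ddot\rho=-\psi^2/\rho,\qquad\dot\psi=\psi(a\psi-\dot\rho)/\rho.$$
Initially $\dot\rho=\sigma\eta\xi''$ and $\psi=\sigma\alpha\xi'-a\sigma\eta\xi''$, where $\sigma\le2\eta\sqrt t$. So along the segment $\psi$ changes by a factor $1+O(\eta L^4)$, and $\rho$ by a factor $1+O(\eta^2L^2)$. In particular, the segment stays in the open quadrant. The increment of $\log(\rho/\sqrt t)$ is
$$\frac{\sigma\eta}{\rho}\xi''-\frac{\sigma^2}{2t}(\xi'^2-1)+O(\eta^3L^6).$$

The first two terms are subexponential martingale differences of scale $O(\eta^2)$. By Bernstein's inequality, their partial sums in the epoch are $O(\eta L)$ except with probability $e^{-cL^2}$. Each epoch thus contributes $O(\eta L^6)$. By (5) the total is $O(\eta L^7)$, which closes the induction on $\rho$.

Finally,
$$\|D-I\|_F^2=(\alpha-1)^2+(1-\eta\kappa)^2\le1-\eta\kappa+\eta^2L^{16}.$$
Particles with $|S|\le4\sqrt t$ have $|s|\le8$ and hence $\kappa\ge c$. The average over active particles is therefore at most $1-c\eta^2L^{17}+\eta^2L^{16}\le1-5\eta^2$. $\square$

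## 4. The algorithm

Fix a constant $h$, large in terms of $\mu_*$, and put $N=n-h$. Set $h$ pairs aside. Split the rows of the Gaussian matrix spanning $V$ into the $2N\times n$ matrix $B$ of the other pairs and the $h\times n$ matrices $X,Y$ of the reserved $x$- and $y$-variables. A *run* uses only $B$ and seeks a complementary point in $e+\operatorname{range}B$.

A run maintains a particle for each active pair. Together these form a vector $z$ on the set $A$ of active coordinates. It also maintains a point $p\in E$ that tracks $z$. Between rounds, only one artificial coordinate of $p$ is nonzero. It is labeled $0$.

**Step 0.** (Initialization) Let $G$ be $B$ with an independent standard Gaussian row appended as artificial coordinate $0$. Set $\Sigma=I$, let $E$ be the whole space, and put $z=e$ and $p=(e,\sigma_0\beta_0^{-2})$. For $j=0,\dots,J-1$, perform Step 1 once and Step 2 $K_j$ times.

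**Step 1.** (Deciding pairs) In each pair that has just ceased to be active, call the smaller coordinate of $z$ *retired* and the larger one *passive*. Let $F$ be the set of newly retired coordinates. Restrict to $E\cap\{w:w_F=w_0p_F/p_0\}$.

**Step 2.** (One round) Let $D$ be the block diagonal matrix on $A$ with blocks (4). Put $\ell=\lceil L/\eta^2\rceil$ and $c_l=c_1(1-\eta^2)^{l-1}$, where $c_1>0$ is chosen so that $\sum_{l\le\ell}c_l^2=\sigma^2$. Extend $\ell+1$ times. Label the new coordinates $1,\dots,\ell+1$, denote their unit vectors by $e^1,\dots,e^{\ell+1}$, and let $p$ vanish on them.

Call the epoch *early* if $t_j\ge L_0^{-3}$. In an early epoch, let $\varsigma$ be a fresh random sign and put $r=0$. Otherwise put $\varsigma=1$, and let $r$ equal $z-p$ on $A$, $-p$ on coordinate $0$ and the retired coordinates, and zero elsewhere. Compute
$$v^1=\mathrm{Draw}\big(r/c_1+\beta^{-3}e^1\big),\qquad v^{l+1}=\mathrm{Draw}\Big(\frac{(D-I)\xi^l}{1-\eta^2}+\beta^{-3}e^{l+1}\Big)\quad(1\le l<\ell).$$
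Here $g^l$ is the Gaussian vector of the draw producing $v^l$, and $\xi^l=R^{-1}g^l_A$, where $RR^T$ is the Cholesky factorization of $\Sigma_{AA}$ just after that draw.

Put $\tilde p=p+\varsigma\sum_lc_lv^l$. Let $\tilde p^\circ$ agree with $\tilde p$ on the artificial and retired coordinates and vanish elsewhere. Compute
$$\hat p=\tilde p+\sigma\beta\,\mathrm{Draw}\Big(\frac{\sigma\beta^{-2}e^{\ell+1}-\tilde p^\circ}{\sigma\beta}\Big).$$
Pivot with $U=[\hat p-p,v^1,\dots,v^\ell]$ on $P=\{0,\dots,\ell\}$. Set
$$p\leftarrow\Pi\hat p,\qquad z\leftarrow z+\varsigma D\sum_lc_l\xi^l,\qquad t\leftarrow t-\sigma^2,$$
and transfer the label $0$ to coordinate $\ell+1$.

**Step 3.** (Termination) Keep the parameters of epoch $J-1$. Let $b$ equal $(\sigma,0)-p$ on each active pair, $-p_0$ on coordinate $0$, and zero elsewhere. Restrict to $E\cap\{w:w_A=w_0b_A/b_0\}$ and compute $v=\mathrm{Draw}(b/\sigma)$. Return the original coordinates $\bar p$ of $p-p_0v/v_0$.

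A run is abandoned if an operation is undefined. Three remarks prepare the analysis.

First, $p$ moves only along combinations of columns of the successive matrices $G$, and the final point has all artificial coordinates zero. Hence $\bar p\in e+\operatorname{range}B$. Its retired coordinates vanish, and its last active pairs equal $(\sigma,0)$.

Second, a round adds and removes $\ell+1$ columns, so $d=m+h$ between rounds. Before Step 3, the subspace $E$ constrains only artificial and retired coordinates. Thus $\mathbb R^A\subseteq E$, and the argument of every draw lies in $E$.

Third, each $\xi^l$ is standard Gaussian given the preceding record. The particles are therefore independent copies of the process (4). For the analysis, we continue them with independent noise after they cease to be active or the run is abandoned.

## 5. Analysis of a run

We assume the conclusions of Proposition 3.3 and exclude three further events.

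1. Some pair ceases to be active at the start of an early epoch. This requires $|S|\ge cL_0^{3/2}$, so it has probability at most $2Ne^{-cL_0^3}$. The same estimate shows that $\mu\ge N/4$ in early epochs.
2. In some draw, $|\chi-\sqrt d|>L$, or $\|(D-I)\xi^l\|^2>\|D-I\|_F^2+L\sqrt m$, or one of $g_i$ ($i$ active or artificial), $\xi^l_i$, $g^l_i-\xi^l_i$ ($i$ active) exceeds $L$ times its conditional standard deviation in absolute value.
3. Some $|\langle(D-I)\xi^l,f'\rangle|$ exceeds $L'$ times its conditional standard deviation. Here $f'$ is a column of $\Phi$ determined before $\xi^l$, and $L'$ belongs to the epoch of $f'$.

In the last two items, polynomially many events in $\mu_j$ are charged to epoch $j$, each of probability at most $e^{-cL_j^2}$. The total probability excluded thus tends to zero as $\mu_*\to\infty$, uniformly in $N$ and $h$.

**Tracking the particles.** Write $\omega_i=\Sigma_{ii}^{1/2}$. Only a pivot can increase $\omega_i$.

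**Lemma 5.1.** *Outside the excluded events, every round is well defined and ends with*
$$p_0=(1+\tilde O(\beta))\sigma\beta^{-2},\qquad\omega_0=\tilde O(1), \tag{7}$$
$$\omega_i\le1+\tilde O(\beta^2),\qquad p_i-z_i=\tilde O(\sigma\beta)\qquad(i\in A). \tag{8}$$
*Let $i$ be passive, with $\omega_i$ taken at the start of the round. If $|g_i|\le Z\omega_i$ in all draws of the round, then the round multiplies $\omega_i$ by at most $1+\tilde O(\beta^2Z)$ and changes $p_i$ by*
$$\varsigma\sum_lc_lg^l_i+\tilde O(\sigma\beta Z\omega_i). \tag{9}$$

**Proof.** We use induction over rounds. The conclusions for the preceding round imply the weaker bounds
$$\sigma\beta^{-2}/2\le p_0=\tilde O(\sigma\beta^{-2}),\quad\omega_0\le\beta^{-1},\quad\omega_i\le2,\quad|p_i-z_i|\le\sigma\beta^{1/2}\quad(i\in A). \tag{10}$$
These also hold across a change of epoch, since $\sigma_j\beta_j^{-2}$ decreases with $j$. A particle that ceases to be active has $|s|\ge L^3/3$. By Proposition 3.1, its newly retired coordinate satisfies $|p_i|\le\sigma\beta^{1/2}$. Because we start from (10), the exponents hidden in $\tilde O$ do not grow from round to round.

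*The draws are admissible.* Write each new column of $\Phi$ as $f=f^\sharp+f^\flat$. For the draw of $v^{l+1}$ take
$$f^\sharp=\frac{(D-I)\xi^l}{(1-\eta^2)\sqrt d},$$
and for the other draws take $f^\sharp=0$. We claim that:

- on original coordinates, $f^\flat$ has $\tilde O(\mu)$ nonzero entries, each $\tilde O(\beta^{1/2}\mu^{-1/2})$;
- the artificial part of $f^\flat$ has norm $\tilde O(\beta)$.

Recall that $d\ge\mu/4$, $\mu^{-1/2}=\beta^5$, and $\sigma/c_1=\tilde O(1)$. For $v^1,\dots,v^\ell$ the claim follows from (10). In the last draw, the artificial entries of $\tilde p$ are $\tilde O(\sigma\beta^{-3})$. If there are newly retired coordinates, the epoch is not early, so $\tilde p_0=\tilde O(\sigma\beta^{-1})$. Then $\tilde p_F=\tilde p_0p_F/p_0$ has entries $\tilde O(\sigma\beta^{3/2})$. This proves the claim.

In particular, all original entries of $f$ are $\tilde O(\mu^{-1/2})$. By (6) and item 2, $\|f\|^2\le1-2\eta^2$.

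Let $f'$ be an earlier column, with primed parameters. Item 3 gives $|\langle f^\sharp,f'\rangle|\le L'^C\mu'^{-1/2}$, and the claim gives
$$|\langle f^\flat,f'\rangle|\le L'^C\big(\beta^{1/2}\sqrt{\mu/\mu'}+\beta'\big)\le2L'^C\beta'^{1/2}.$$
Only $\tilde O(1)$ draws follow a given draw. Together with (5), this bounds the off-diagonal absolute sum in its row of $\Phi^T\Phi$ by $\tilde O(\beta^{1/2})\le\eta^2$. Writing $\eta_f$ for the parameter of column $f$, we obtain
$$\Phi^T\Phi\preceq I-\operatorname{diag}(\eta_f^2).$$
Applied to the draws in order, this inequality and Proposition 2.2 show that each is admissible. It also gives
$$(I-\Phi\Phi^T)^{-1}=I+\Phi(I-\Phi^T\Phi)^{-1}\Phi^T\preceq I+\sum_f\eta_f^{-2}ff^T.$$
Since $\mathbb R^A\subseteq E$, it follows from (2) and (5) that $\Sigma_{AA}$ is invertible and
$$\big((\Sigma_{AA})^{-1}\big)_{ii}\le1+\tilde O(\mu^{-1}). \tag{11}$$

*The pivot has little effect.* On the artificial coordinates, entrywise,
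$$v^l=\beta^{-3}e^l+\tilde O(\beta^{-2}),\qquad\hat p=\sigma\beta^{-2}e^{\ell+1}+\tilde O(\sigma).$$
Therefore
$$U_P=(I+\Delta)\operatorname{diag}(-p_0,\beta^{-3},\dots,\beta^{-3}),$$
where $\Delta$ has order $\tilde O(1)$ and entries $\tilde O(\beta)$. So $U_P$ is invertible.

Put $\lambda(w)=U_P^{-1}w_P$ and $\bar\omega=\max(1,\omega_0)$. Then $\lambda_0(\hat p)=\tilde O(\beta^2)$ and $\lambda_l(\hat p)=\tilde O(\sigma\beta^3)$ for $l\ge1$. For $w\sim N(0,\Sigma)$, the standard deviations satisfy
$$\operatorname{sd}\lambda_0\le(1+\tilde O(\beta))\bar\omega/p_0,\qquad\operatorname{sd}\lambda_l\le2\bar\omega\beta^3. \tag{12}$$

Row $\ell+1$ of $U$ is $(\hat p_{\ell+1},\tilde O(1),\dots,\tilde O(1))$. This gives the first part of (7). With new values marked by $+$, it also gives
$$\frac{\bar\omega^+}{p_0^+}\le\frac1{p_0^+}+(1+\tilde O(\beta))\frac{\bar\omega}{p_0}.$$
By (5), the product of the factors $1+\tilde O(\beta)$ over all rounds is at most $2$. The sum of $1/p_0$ over the rounds so far is at most $t_j^{-1/2}\sum_{i\le j}L_i^C\beta_i^2=\tilde O(\beta^2/\sigma)$. Hence $\omega_0=\tilde O(1)$.

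For an active coordinate, the row of $U$ is $(\tilde O(\sigma),\tilde O(1),\dots,\tilde O(1))$. The pivot thus moves that coordinate of $\hat p$ by $\tilde O(\sigma\beta^2)$. By (12), it increases $\omega_i$ by at most $\tilde O(\beta^2)$. Summing with (5) gives the first part of (8).

At a passive coordinate the argument of every draw vanishes. The same bounds on the row of $U$ then hold with an extra factor $Z\omega_i$. This gives both assertions about passive coordinates.

*The point follows the particles.* The Cholesky factor satisfies $R_{ii}^2\ge1/((\Sigma_{AA})^{-1})_{ii}$. By (11) and the bound on $\omega_i$, the conditional variance of $g_i^l-\xi_i^l$ is
$$\Sigma_{ii}-2R_{ii}+1=\tilde O(\beta^2).$$
Also $c_{l+1}/(1-\eta^2)=c_l$ and $c_\ell\le2\sigma/\mu$. Hence, entrywise on $A$,
$$\sum_lc_lv^l=r+\sum_{l<\ell}c_l(D-I)\xi^l+\sum_{l\le\ell}c_l\xi^l+\tilde O(\sigma\beta)=r+D\sum_lc_l\xi^l+\tilde O(\sigma\beta).$$
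The new value of $p-z$ on $A$ is therefore $p-z+r+\tilde O(\sigma\beta)$. Outside the early epochs, $r$ cancels the old error. The early epochs contain $\tilde O(1)$ rounds, whose parameters agree up to factors $\tilde O(1)$, so their accumulated error is also $\tilde O(\sigma\beta)$. $\square$

**Positivity of the decided pairs.** A passive coordinate is no longer steered, so we must show that it stays positive.

**Theorem 5.2.** *For every $\delta_0>0$ there are constants $\mu_*$ and $h$ such that, for large $n$, the following holds with probability at least $1-\delta_0$. The run returns $\bar p\in e+\operatorname{range}B$, and in each of its $N$ pairs one coordinate is zero and the other is at least $n^{-C_1}$. Here $C_1$ is an absolute constant.*

**Proof.** In Step 3, both $m$ and $\|b/\sigma\|$ are bounded in terms of $\mu_*$, and the restriction leaves $h-m$ columns. For large $h$, the last column of $\Phi$ satisfies the bounds claimed for $f^\flat$ above, so the last draw is admissible. By (7), $|p_0/v_0|\le2\sigma$. Step 3 thus moves a passive coordinate by at most $4\sigma|g_i|$.

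Let $i$ become passive at the start of epoch $j$. At that time $p_i\ge L_j^3\sqrt{t_j}/2$ and $\omega_i\le2$. Put $Z_k=L_j+k-j$. Except with probability $e^{-cL_j^2}$, we have $|g_i|\le Z_k\omega_i$ in every draw of every epoch $k\ge j$. Lemma 5.1, (5), and the inequality $\log(1+x)\le\sqrt x$ then give, during epoch $k$,
$$\omega_i\le2\exp\big(\sqrt{Z_k\beta_k}\big).$$
If $k-j\le\sqrt{L_j}$, Proposition 3.2(a) gives $\mu_k\ge\sqrt{\mu_j}$, and the exponent is at most $0.1$. Otherwise $Z_k\le2(k-j)^2$, and the exponent is at most $0.05(k-j)$. In both cases $\omega_i\le3(1.1)^{k-j}$.

The first terms in (9) form a martingale with conditionally Gaussian increments. Its total conditional variance is at most
$$9\sum_{k\ge j}t_k(1.21)^{k-j}\le Ct_j.$$
It therefore stays within $L_j\sqrt{t_j}$ of zero except with probability $e^{-cL_j^2}$. The error terms in (9) and the move in Step 3 total at most
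$$C\sum_{k\ge j}\sqrt{t_k}\,Z_k(1.1)^{k-j}\le CL_j\sqrt{t_j}.$$
So $p_i$ moves by at most $CL_j\sqrt{t_j}$, and $\bar p_i\ge\sqrt{t_j}$.

At most $4\mu_{j-1}$ coordinates become passive at the start of epoch $j$. A union bound makes the total failure probability less than $\delta_0$ for large $\mu_*$. Finally, $J=O(\log n)$, so $\sqrt{t_j}$ and $\sigma_{J-1}$ are at least $n^{-C_1}$. $\square$

**Diversity of the output.** The random signs make different runs nearly orthogonal, even when $B$ is fixed.

**Proposition 5.3.** *After removing an event of probability $o(1)$ from the event constructed in Theorem 5.2, call the run successful on what remains. A successful run has $\|\bar p-e\|\le C\sqrt n$. For every fixed $B$ and every unit vector $w$,*
$$\mathbb P\Big(\text{success},\ |w^T(\bar p-e)|>C\sqrt{n/\log n}\ \Big|\ B\Big)\le2e^{-\log^2n}.$$

**Proof.** Let $t^*<L_0^{-3}$ be the time at which the early epochs end. Write
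$$z(t^*)-e=\sum_k\varsigma_kW_k,$$
where $W_k$ is the vector $D\sum_lc_l\xi^l$ of early round $k$. We keep the following three bounds, each of which fails with probability $o(1)$.

First, $\|z(t^*)-e\|\le C\sqrt n$, since the particles are independent and have bounded fourth moments.

Second, no particle moves by more than $L_0\sqrt{t^*}$ after time $t^*$. Combined with (8) and the displacement bound for passive coordinates, this gives
$$\|\bar p-z(t^*)\|\le C\sqrt{n/L_0}. \tag{13}$$
The boundedly many pairs decided in Step 3 do not affect this estimate.

Third, the Gram matrix of the $W_k$ has diagonal entries at most $C\eta_0^2n$ and off-diagonal entries $\tilde O(\sqrt n)$. This holds because $W_k$ is conditionally Gaussian with covariance at most $C\eta_0^2I$. There are $\tilde O(1)$ such vectors, so for every unit vector $w$,
$$\sum_k(w^TW_k)^2\le C\eta_0^2n. \tag{14}$$

Now condition on $B$, and put $W_k=0$ after an abandonment. In an early round the draws that determine $W_k$ do not use $\varsigma_k$. So $\varsigma_k$ is a fair sign given $B$, the past, and $W_k$. For real $\theta$, the partial products of
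$$\exp\big(\theta\varsigma_kw^TW_k-\theta^2(w^TW_k)^2/2\big)$$
therefore form a supermartingale. The probability that (14) holds and $|\sum_k\varsigma_kw^TW_k|>\sqrt{n/L_0}$ is thus at most $2\exp(-c/(\eta_0^2L_0))\le2e^{-\log^2n}$. Together with (13), this proves the proposition. $\square$

## 6. The reserved pairs

After a run, let $Z$ be the set of zero coordinates of $\bar p$. The algorithm solves the system
$$B_Zu=-e,\qquad Xu=-e \tag{15}$$
if it is square and nonsingular. It accepts if $e+Bu\ge0$ and $e+Yu\ge0$. An accepted vector gives an exact solution of the LCP. Otherwise the algorithm makes another independent run on the same matrix $B$. It makes at most $n\vartheta^{-h}$ runs, where $\vartheta=n^{-C_1-3}$.

**Proof of Theorem 2.1.** A run performs polylogarithmically many operations on matrices of order $O(n)$, so the total time is polynomial.

Take $\delta_0=\delta/4$. With probability at least $1-\delta/2-o(1)$, the matrix $B$ has three properties:

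- a run on $B$ is successful with probability at least $1/2$, by Markov's inequality;
- the singular values of $B$ lie in $[\sqrt n/4,3\sqrt n]$, by the standard bounds for Gaussian matrices;
- any $N$ rows of $B$ are linearly independent.

Fix such a $B$. Write the output of a run as $\bar p=e+Bu$, and let $\mathcal Q$ be the law of $u$ conditional on success. Then $1/4\le\|u\|\le C$. For independent samples $u,u'$ from $\mathcal Q$, apply Proposition 5.3 in the direction of $(B^+)^Tu$. This gives
$$|u^Tu'|\le C/\sqrt{\log n} \tag{16}$$
except with probability $4e^{-\log^2n}$.

The matrices $X,Y$ are independent of everything used so far. Let $H_u$ be the event that $\|e+Xu\|_\infty\le\vartheta$ and $Yu\ge0$. It has probability at least $(c\vartheta)^h$. Put
$$T=\int\frac{\mathbf 1_{H_u}}{\mathbb P(H_u)}\,d\mathcal Q(u),\qquad\text{so that }\ \mathbb ET=1.$$
Under (16), the correlation between corresponding entries of $Xu$ and $Xu'$ tends to zero, and the same holds for $Y$. Since $h$ is fixed, the bivariate Gaussian density shows that, uniformly,
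$$\mathbb P(H_u\cap H_{u'})=(1+o(1))\,\mathbb P(H_u)\mathbb P(H_{u'}).$$
The pairs violating (16) contribute at most $4e^{-\log^2n}(c\vartheta)^{-h}=o(1)$ to $\mathbb ET^2$. Hence $T\to1$ in probability.

Let $\mathcal N_u=\ker B_Z$, a space of dimension $h$. Since $B_Zu=-e$, the distance from $u$ to $\mathcal N_u$ is at least $\sqrt N/\|B\|\ge1/4$. Conditionally on $Xu$, the restriction of $X$ to $\mathcal N_u$ is therefore an $h\times h$ Gaussian matrix with covariance between $cI$ and $I$. On $H_u$ its mean is bounded. So, given $H_u$, its least singular value is below $1/n$ with probability $o(1)$, uniformly in $u$.

Call $u$ *good* if $H_u$ holds and this singular value is at least $1/n$. The part of $T$ coming from vectors that are not good has expectation $o(1)$. Thus, with probability $1-o(1)$ over $X,Y$,
$$\mathcal Q(\text{good})\ge(c\vartheta)^h/2\qquad\text{and}\qquad\|Y\|\le3\sqrt n.$$
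In that case some run is successful and good, with probability $1-o(1)$.

For good $u$, there is a unique $w\in\mathcal N_u$ with $X(u+w)=-e$, and $\|w\|\le n\sqrt h\,\vartheta$. Hence $u+w$ is the unique solution of (15). For large $n$, every entry of $Bw$ and $Yw$ is smaller than $n^{-C_1}$ in absolute value. The nonzero coordinates of $\bar p$ are at least $n^{-C_1}$, and $e+Yu\ge e$. Therefore $u+w$ is accepted. The total failure probability is at most $\delta/2+o(1)$. $\square$

## 7. Some concluding remarks

For uniformly random centered LCPs, exact solution in polynomial time needs neither a matrix class nor a regularity condition. The algorithm does not descend a merit function. Its progress comes from the curvature of $\Gamma$, and the small normal noise in (4) supplies the strict inequality (6) that allows errors to be removed.

The constants are very large, and we make no claim of practical efficiency. The proof uses the rotation invariance of $V$ and the centered starting point. It does not cover matrices with independent entries or the planted instances of [14]. It also remains open whether one fixed polynomial running time can give a success probability tending to one.

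## References

[1] I. Akjouj, W. Hachem, M. Maïda, and J. Najim, *Equilibria of large random Lotka–Volterra systems with vanishing species: a mathematical approach*, arXiv:2302.07820.

[2] W. N. Anderson and G. E. Trapp, *Shorted operators II*, SIAM J. Appl. Math., 28 (1975).

[3] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., 325 (2014).

[4] S. J. Chung, *NP-completeness of the linear complementarity problem*, J. Optim. Theory Appl., 60 (1989).

[5] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701.

[6] K. Ecker and G. Huisken, *Mean curvature evolution of entire graphs*, Ann. of Math., 130 (1989).

[7] R. V. Kohn and S. Serfaty, *A deterministic-control-based approach to motion by curvature*, Comm. Pure Appl. Math., 59 (2006).

[8] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.

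[9] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., 44 (2015).

[10] N. Megiddo, *On the expected number of linear complementarity cones intersected by random and semi-random rays*, Math. Programming, 35 (1986).

[11] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, Proc. 60th IEEE FOCS, 2019.

[12] A. Montanari and E. Subag, *On Smale's 17th problem over the reals*, arXiv:2405.01735.

[13] A. Montanari and K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, arXiv:2406.02970.

[14] R. D. C. Monteiro, J.-S. Pang, and T. Wang, *A positive algorithm for the nonlinear complementarity problem*, SIAM J. Optim., 5 (1995).

[15] H. M. Soner and N. Touzi, *A stochastic representation for mean curvature type geometric flows*, Ann. Probab., 31 (2003).

[16] E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math., 74 (2021).

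[17] M. J. Todd, *Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems*, Math. Programming, 35 (1986).

[18] M. J. Todd, *Probabilistic models for linear programming*, Math. Oper. Res., 16 (1991).
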